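# The Storage Capacity of the Generalized Hopfield Model with Markov Patterns: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, storage capacity, Markov chains, martingales, Bernstein inequality

**AMS Subject Classification:** 82C32, 82B44, 60K35

## Abstract

We consider Löwe's generalized Hopfield model. At each of $N$ independent sites, the successive patterns form a stationary $\pm1$ Markov chain that keeps its value with a fixed probability $p\in(0,1)$, and the learning rule uses the inverse covariance matrix of this chain. We give a short proof of Löwe's theorem that $N/(\gamma\log N)$ patterns are stored as fixed points, with the thresholds $\gamma>6,4,2$ for every such $p$. The same estimate shows that $\alpha N$ patterns are surrounded by energy barriers, for an explicit $\alpha>0$ depending on $p$. Löwe's second theorem asserts that $\alpha$ can be chosen independently of $p$. We show that this is false: as $p$ tends to $0$ or $1$, the best $\alpha$ is of order $1/|\log(p(1-p))|$.

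## 1 Introduction

The Hopfield model [FP77], [Ho82] stores patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$ in the energy function
$$-\frac1{2N}\sum_{i,j=1}^N\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,\qquad \sigma\in\{-1,+1\}^N .$$
How large $M$ may be depends on what is meant by storage. One may ask that each pattern be a fixed point of the retrieval dynamics. For independent unbiased patterns, McEliece, Posner, Rodemich and Venkatesh [MPRV87] showed that this allows $M$ of order $N/\log N$. Alternatively, one may ask that each pattern be surrounded by an energy barrier of height proportional to $N$. Newman [N88] showed that this allows $M$ of order $N$.

Löwe [Lö98] obtained bounds of both kinds for patterns generated by a Markov chain, with constants depending on the correlation. In [Lö] he inserted the inverse covariance matrix of the chain into the learning rule, and stated that both capacities then have lower bounds independent of the correlation ([Lö, Theorems 2.1 and 2.2]). We know of no other proof of these two statements. Other kinds of correlation, under the ordinary Hebb rule, are studied for example in [DI22] and [S26].

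This note proves the first statement in full, with the same constants. It proves the second with a capacity that depends on the correlation. We cannot remove this dependence, because the second statement is false as it stands. We prove this too, and we determine the correct order of the dependence.

Both positive results come from one tail bound. If the chain is read outwards from the pattern to be retrieved, the crosstalk is a martingale whose increments have conditional variance exactly one. The correlation enters only in the third order term of the moment generating function. This replaces the two separate estimates of [Lö]. We do not need the explicit inverse matrix and the change of variables applied to it, nor Hölder's inequality and the replacement of spins by Gaussian variables. The final choice of parameters, for which [Lö] refers to the literature, takes a few lines.

The tools are not new. The combination of an exponential Chebyshev inequality with a union bound goes back to [MPRV87] and [N88]. Centering the chain on its past, outwards from the retrieved pattern, is taken from [Lö]. Factoring an inverse covariance matrix through innovations is classical in time series analysis. Lemma 3.2 is the usual Bernstein expansion for a product of subgaussian variables [V18, Sections 2.7 and 2.8]. The link between fixed point capacity and moderate deviations is the subject of [LV05]. Our contribution is to keep the variance exact, which lets one estimate serve both notions of storage, and to find the counterexample.

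Section 2 defines the model and states the results. Section 3 contains the proofs.

## 2 The Setup and Statement of the Results

Fix $0<p<1$ and put
$$a=2p-1,\qquad K=\frac1{1-a^2}=\frac1{4p(1-p)}\ge1 .$$
Let $(\xi_i^\mu)_{\mu\ge1}$, $i\ge1$, be independent Markov chains on $\{-1,+1\}$. Each starts from the uniform distribution and keeps its value with probability $p$ at every step. For $M=M(N)\ge1$ write $\xi^\nu=(\xi_i^\nu)_{i\le N}$ for the $\nu$-th pattern and $\xi_i=(\xi_i^\mu)_{\mu\le M}$ for the column vector seen at site $i$. Set
$$C=E\,\xi_i\xi_i^T=(a^{|\mu-\nu|})_{\mu,\nu\le M},\qquad G=C^{-1},\qquad w_{ij}=\langle\xi_i,G\xi_j\rangle .$$
The Hamiltonian of the generalized model [Lö, (9)] and its retrieval dynamics $T=(T_i)_{i\le N}$ are
$$H_N(\sigma)=-\frac1{2N}\sum_{i,j=1}^N w_{ij}\sigma_i\sigma_j,\qquad T_i\sigma=\operatorname{sgn}\sum_{j=1}^N w_{ij}\sigma_j .$$

The first result is [Lö, Theorem 2.1].

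**Theorem 2.1** *Fix $0<p<1$ and let $M\le N/(\gamma\log N)$.*

1. *If $\gamma>6$, then almost surely, for all large $N$, we have $T\xi^\nu=\xi^\nu$ for all $\nu\le M$.*
2. *If $\gamma>4$, then $P(T\xi^\nu=\xi^\nu\text{ for all }\nu\le M)\to1$.*
3. *If $\gamma>2$, then $P(T\xi^\nu=\xi^\nu)\to1$ for every fixed $\nu\le M$.*

For Newman's notion of storage, let $B_N(\delta,\varepsilon)$ be the event that
$$H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N$$
for all $\nu\le M$ and all $\sigma$ at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\nu$.

**Theorem 2.2** *Fix $0<p<1$ and put*
$$\alpha=\frac1{1000(1+\log K)},\qquad \delta=\Big(\frac{\alpha}{144K^3}\Big)^2,\qquad \varepsilon=\frac\delta4 .$$
*If $M\le\alpha N$, then $P(\liminf_N B_N(\delta,\varepsilon))=1$.*

According to [Lö, Theorem 2.2], one $\alpha>0$ works for all $p$. The next result refutes this, even if $\delta$ and $\varepsilon$ may depend on $p$. Let $\Phi$ be the standard normal distribution function.

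**Theorem 2.3** *Let $\alpha>0$ and $M=\lfloor\alpha N\rfloor$, and suppose that*
$$0<\min(p,1-p)<\rho:=\Phi\Big(-\frac{1+\alpha}{\sqrt\alpha}\Big).$$
*Then $\limsup_N P(B_N(\delta,\varepsilon))<1$ for every $0<\delta<1/2$ and every $\varepsilon>0$. In particular, $P(\liminf_N B_N(\delta,\varepsilon))<1$.*

Let $\alpha^*(p)$ be the supremum of those $\alpha$ such that every sequence $M(N)\le\alpha N$ admits $0<\delta<1/2$ and $\varepsilon>0$ with $P(\liminf_N B_N(\delta,\varepsilon))=1$. We have $\log\rho\sim-1/(2\alpha)$ as $\alpha\to0$, and $\log K\sim-\log\min(p,1-p)$ as $p$ tends to $0$ or $1$. In the latter limit, Theorems 2.2 and 2.3 therefore give
$$\frac1{1000(1+\log K)}\le\alpha^*(p)\le\frac{1+o(1)}{2\log K}.$$

## 3 Proofs

We use Hoeffding's inequality [H63]: if $X_1,\dots,X_n$ are independent and centered, and each takes values in an interval of length $c$, then
$$P\big(|X_1+\dots+X_n|\ge x\sqrt n\big)\le2e^{-2x^2/c^2}\qquad(x\ge0).$$

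Fix $\nu\le M$ and reveal the patterns in the order $\nu,\nu+1,\dots,M,\nu-1,\dots,1$. The *past* of $\mu\ne\nu$ consists of the patterns revealed before $\xi^\mu$. Let $\mu'$ be the neighbor of $\mu$ in the direction of $\nu$, and define
$$\eta_i^\mu=\sqrt K\,\xi_i^\nu\big(\xi_i^\mu-a\xi_i^{\mu'}\big).$$
The chains are stationary and reversible. So, given the past of $\mu$, the spins $\xi_i^\mu$ are independent and each equals $\xi_i^{\mu'}$ with probability $p$. Hence:

$(*)$ *Given the past of $\mu$, the variables $\eta_1^\mu,\dots,\eta_N^\mu$ are independent, with mean $0$ and variance $1$, and each takes two values at distance $2\sqrt K$.*

**Lemma 3.1** *For all $i,j\le N$,*
$$\xi_i^\nu\xi_j^\nu w_{ij}=1+\sum_{\mu\ne\nu}\eta_i^\mu\eta_j^\mu .$$

**Proof:** Define an $M\times M$ matrix $A$ by $(Ax)^\nu=x^\nu$ and $(Ax)^\mu=\sqrt K(x^\mu-ax^{\mu'})$ for $\mu\ne\nu$. The coordinates of $\xi_i^\nu A\xi_i$ are $1$ and the $\eta_i^\mu$. By $(*)$ they are orthonormal in $L^2(P)$. Thus $ACA^T=\mathrm{Id}$, so $G=A^TA$ and $w_{ij}=\langle A\xi_i,A\xi_j\rangle$. $\square$

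For nonempty $I\subseteq[N]=\{1,\dots,N\}$ put $U_I^\mu=|I|^{-1/2}\sum_{i\in I}\eta_i^\mu$. If $I\neq[N]$, put also $Z_I^\mu=U_I^\mu U_{I^c}^\mu$ and $m=|I|(N-|I|)$. Lemma 3.1 gives
$$\Delta_I^\nu:=\sum_{i\in I,\ j\notin I}\xi_i^\nu\xi_j^\nu w_{ij}=m+\sqrt m\sum_{\mu\ne\nu}Z_I^\mu. \tag{1}$$
This quantity governs both notions of storage. Writing $\xi_I^\nu$ for $\xi^\nu$ with the spins in $I$ reversed, we have
$$h_i^\nu:=\xi_i^\nu\sum_{j=1}^N w_{ij}\xi_j^\nu=w_{ii}+\Delta_{\{i\}}^\nu,\qquad H_N(\xi_I^\nu)-H_N(\xi^\nu)=\frac2N\Delta_I^\nu. \tag{2}$$

**Lemma 3.2** *Let $E'$ denote expectation given the past of $\mu$. For $|s|\le1/(2K)$,*
$$\Big|E'e^{sZ_I^\mu}-1-\frac{s^2}2\Big|\le72K^3|s|^3 .$$

**Proof:** For any nonempty $I$, Hoeffding's inequality and $(*)$ show that $\exp((U_I^\mu)^2/(4K))$ exceeds $y\ge1$ with conditional probability at most $2y^{-2}$. Integrating over $y$ gives
$$E'\exp\big((U_I^\mu)^2/(4K)\big)\le3. \tag{3}$$
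The two factors of $Z=Z_I^\mu$ are conditionally independent, so $E'Z=0$ and $E'Z^2=1$. Since $|uv|\le(u^2+v^2)/2$, (3) also gives $E'e^{|Z|/(2K)}\le9$. The remainder of the exponential series is therefore at most
$$\sum_{n\ge3}\frac{|s|^nE'|Z|^n}{n!}\le(2K|s|)^3\,E'e^{|Z|/(2K)}\le72K^3|s|^3.\qquad\square$$

We now derive the tail bound. Let $L\ge M$, $\theta>0$ and $s=\theta\sqrt m/L$. Then
$$P\big(\Delta_I^\nu\le(1-\theta)m\big)\le\exp\Big(-\frac{\theta^2m}{2L}\big(1-144K^3s\big)\Big). \tag{4}$$
This is trivial if $144K^3s\ge1$. Otherwise $s\le1/(2K)$. By (1), the event in question is $\sum_{\mu\ne\nu}Z_I^\mu\le-Ls$. Markov's inequality and successive conditioning with Lemma 3.2 bound its probability by
$$e^{-Ls^2}\,E\exp\Big(-s\sum_{\mu\ne\nu}Z_I^\mu\Big)\le\exp\Big(-Ls^2+L\Big(\frac{s^2}2+72K^3s^3\Big)\Big).$$
As $Ls^2=\theta^2m/L$, this is (4).

**Proof of Theorem 2.1:** Use (4) with $I=\{i\}$, $\theta=1$ and $L=N/(\gamma\log N)$. Then $m=N-1$ and $s\to0$. Since $w_{ii}>0$, (2) gives, uniformly in $i$ and $\nu$,
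$$P(h_i^\nu\le0)\le P(\Delta_{\{i\}}^\nu\le0)\le N^{-\gamma/2+o(1)}.$$
If $h_i^\nu>0$ for all $i$, then $T\xi^\nu=\xi^\nu$. A union bound over $i$ gives the failure probability $N^{1-\gamma/2+o(1)}$, which proves part 3. A union bound over $i$ and $\nu$ gives $N^{2-\gamma/2+o(1)}$, which proves part 2. The last bound is summable when $\gamma>6$, so part 1 follows from the Borel–Cantelli lemma. $\square$

**Proof of Theorem 2.2:** Put $\ell=1+\log K$ and $k=\lfloor\delta N\rfloor$, and let $N$ be large. Use (4) with $|I|=k$, $\theta=1/2$ and $L=\alpha N$. We have $kN/2\le m\le\delta N^2$, so $144K^3s\le1/2$ by the choice of $\delta$. Hence
$$P(\Delta_I^\nu\le m/2)\le e^{-m/(16\alpha N)}\le e^{-k/(32\alpha)}\le e^{-31\ell k}.$$
The number of sets $I$ is at most $(eN/k)^k\le e^{25\ell k}$, because
$$\log\frac e\delta=1+2\log(144000\,\ell)+6\log K\le24.8+8(\ell-1)<25\ell .$$
Thus, outside an event of probability at most $Ne^{-6k}$, we have $\Delta_I^\nu>m/2$ for all $\nu\le M$ and all $I$ of size $k$. By (2), it then follows that
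$$H_N(\xi_I^\nu)-H_N(\xi^\nu)>\frac mN\ge\frac k2\ge\varepsilon N .$$
The Borel–Cantelli lemma finishes the proof. $\square$

It remains to give the counterexample. When the correlation is strong, every sphere of radius $\delta N<N/2$ passes close to a stored pattern. That pattern has enough unstable spins to reach the sphere without raising its energy.

**Proof of Theorem 2.3:** Replacing each $\xi^\mu$ by $(-1)^\mu\xi^\mu$ turns $p$ into $1-p$ and leaves the $w_{ij}$ unchanged. Since $H_N$ is even, it also leaves $B_N(\delta,\varepsilon)$ unchanged. So we may assume $q:=1-p<\rho<1/2$.

*Step 1: a pattern just inside the sphere.* The numbers
$$d_\kappa=P(\xi_i^\kappa\ne\xi_i^1)=\tfrac12(1-a^{\kappa-1})$$
increase from $0$ to $1/2$ and satisfy $d_{\kappa+1}\le d_\kappa+q(1-d_\kappa)$. Fix $\kappa$ with $d_\kappa<\delta\le d_{\kappa+1}$ and write $d=d_\kappa$. Since $q<\rho$, we can choose $b$ with
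$$0<\delta-d<b<\rho(1-d).$$
By the law of large numbers, with probability tending to one,
$$0<r_N:=\lfloor\delta N\rfloor-\operatorname{dist}(\xi^1,\xi^\kappa)\le bN, \tag{5}$$
where $\operatorname{dist}$ is the Hamming distance.

*Step 2: the two patterns have nearly equal energy.* Fix $\nu$. For deterministic nonempty $I$, the variables $(U_I^\mu)^2-1$ are martingale differences by $(*)$. By (3), their variances are bounded in terms of $K$ alone. Hence $N^{-1}\sum_{\mu\ne\nu}(U_I^\mu)^2\to\alpha$ in $L^2$, uniformly in $I$. Lemma 3.1 gives
$$w_{ii}=1+\sum_{\mu\ne\nu}(U_{\{i\}}^\mu)^2,\qquad H_N(\xi^\nu)=-\frac N2-\frac12\sum_{\mu\ne\nu}(U_{[N]}^\mu)^2 .$$
So $w_{ii}/N\to\alpha$ and $H_N(\xi^\nu)/N\to-(1+\alpha)/2$ in probability. In particular, with probability tending to one,
$$H_N(\xi^1)<H_N(\xi^\kappa)+\varepsilon N. \tag{6}$$

*Step 3: many unstable spins.* Take $\nu=1$ and fix a site $i$. The event $F=\{\xi_i^1=\xi_i^\kappa\}$ has probability $1-d$ and is determined by the past of every $\mu>\kappa$. For each real $t$, successive conditioning with Lemma 3.2 yields
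$$E\Big[\exp\Big(\frac t{\sqrt N}\sum_{\mu=\kappa+1}^M Z_{\{i\}}^\mu\Big)\,\Big|\,F\Big]=\Big(1+\frac{t^2}{2N}+O(N^{-3/2})\Big)^{M-\kappa}\longrightarrow e^{\alpha t^2/2}.$$
By the continuity theorem for moment generating functions, given $F$ this sum divided by $\sqrt N$ converges in law to $\sqrt\alpha\,g$, with $g$ standard normal. The $\kappa-1$ omitted terms have variance one, so they are negligible after division by $\sqrt N$. By (1), (2) and Step 2, given $F$ the variable $h_i^1/N$ converges in law to $1+\alpha+\sqrt\alpha\,g$. Thus $P(h_i^1<0\mid F)\to\rho$.

The sites are exchangeable, so the set
$$R=\{i\le N:\ \xi_i^1=\xi_i^\kappa,\ h_i^1<0\}$$
satisfies $E|R|/N\to\rho(1-d)$. Since $|R|\le N$,
$$\liminf_N P(|R|\ge bN)\ge\rho(1-d)-b>0. \tag{7}$$

*Step 4: reaching the sphere.* Suppose that (5) and (6) hold and that $|R|\ge bN$. Choose $I\subseteq R$ with $|I|=r_N$. The patterns $\xi^1$ and $\xi^\kappa$ agree on $I$, so $\xi_I^1$ lies at distance exactly $\lfloor\delta N\rfloor$ from $\xi^\kappa$. The matrix $(w_{ij})$ is positive semidefinite, whence
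$$\Delta_I^1=\sum_{i\in I}h_i^1-\sum_{i,j\in I}\xi_i^1\xi_j^1w_{ij}\le0 .$$
By (2) and (6),
$$H_N(\xi_I^1)\le H_N(\xi^1)<H_N(\xi^\kappa)+\varepsilon N,$$
so $B_N(\delta,\varepsilon)$ fails. By (7), this happens with probability bounded away from zero for large $N$. The last assertion of the theorem follows from Fatou's lemma. $\square$

**Remark 3.3** *By Lemma 3.1, $E[\xi_i^\nu\xi_j^\nu w_{ij}]=1$ for $i\ne j$. The two proofs in [Lö] use instead the values $(2+a^2)/(1-a^2)$ and $(3+a^2)/(1-a^2)$, and then cancel the factor $1/(1-a^2)$ against the same factor in the noise. With the correct mean this cancellation is not available. The fixed point theorem survives because $s\to0$ in (4), so that only the variance matters. For energy barriers $s$ does not tend to zero.*

**Remark 3.4** *The proofs of Theorems 2.1 and 2.2 use the law of the patterns only through $(*)$. They therefore apply when the patterns are indexed by the vertices of a tree, each spin is copied along each edge independently with probability $p$, and $G$ is again the inverse covariance matrix. One reveals the patterns outwards from $\nu$ and lets $\mu'$ be the parent of $\mu$. We have not determined whether $\alpha^*(p)\log K$ converges as $p\to1$.*
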